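\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{On the limits of self-induced regularization in principal component regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component regression with $d$ components can have a variance far below the oracle value $\sigma^2d/n$. We determine how much of this gain can last when the law of the covariates does not depend on $n$. For every square-integrable design in a separable Hilbert space and every sequence of dimensions $d_n$, the conditional variances almost surely satisfy $\sum_{m\ge n}V_{m,d_m}/m\ge c\sigma^2d_n/n$ for infinitely many $n$, with an absolute constant $c>0$. Conversely, if $d_n=o(n)$, then every regular sequence that satisfies this inequality for all large $n$ bounds the variance, up to a constant and with probability tending to one, for some design with any prescribed covariance operator of infinite rank. Thus the largest lasting gain is of order $1/(1-a)$ for $d_n=\lceil n^a\rceil$, $0<a<1$, and of order $\log n$ for $d_n=\lceil n/\log^bn\rceil$, $b>0$. For sub-Gaussian designs, there is no lasting gain at all unless $\sum_nV_{n,d_n}/n$ diverges.
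\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{EqModel}
Y=\langle f,X\rangle+\epsilon
\end{equation}
in a separable Hilbert space $\mathcal H$. The design $X$ is centered with $\E\|X\|^2<\infty$, and given $X$, the noise has mean zero and variance $\sigma^2>0$. Based on the first $n$ terms of a sequence $(Y_i,X_i)_{i\ge1}$ of independent copies of $(Y,X)$, principal component regression (PCR) estimates $f$ by least squares on the $d$ leading empirical principal components.

The natural benchmark for the variance of PCR is $\sigma^2d/n$. This is its variance in the empirical norm. It is also a lower bound for the expected variance of the oracle that uses the population principal components, whatever the design (see Mourtada \cite{M22}). Hucker and Wahl \cite{HW} showed that PCR can do much better than this benchmark. When the effective rank is large, the empirical eigenvalues are biased upwards, and dividing by them damps the noise. In their spiked example with $r$ spikes in dimension $p\gg n$, the variance is at most of order $\sigma^2(r/n+d/p)$. This is an instance of self-induced regularization in the sense of Bartlett, Montanari, and Rakhlin \cite{BMR}.

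In that example the design changes with $n$. In functional data analysis and in kernel methods, the two standard applications of \eqref{EqModel}, it usually does not. In this paper we ask how far below $\sigma^2d_n/n$ the variance of PCR with $d_n$ components can stay if the law of $X$ is kept fixed.

Our main result says that variance can be postponed to larger sample sizes, but not removed. If $\sigma^2v_n$ bounds the variance with probability $1/2$ for all large $n$, then
\begin{equation}\label{EqIntro}
\sum_{m\ge n}\frac{v_m}{m}\ge c\,\frac{d_n}{n}\qquad\text{for infinitely many }n.
\end{equation}
The constant is absolute, the sequence $(d_n)$ is arbitrary, and nothing beyond square integrability is required of $X$. For $d_n=o(n)$, we construct designs that attain, up to a constant, every regular sequence $(v_n)$ satisfying the inequality in \eqref{EqIntro} for all large $n$. Their covariance operator can be any given one of infinite rank, so that assumptions on the eigenvalue decay do not improve the bound. Sub-Gaussian designs, which are the subject of \cite{HW}, obey a stronger restriction, and we determine it as well.

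The closest results on the variance of PCR concern designs with independent coordinates. Green and Romanov \cite{GR} compute the limiting risk when $p$ is proportional to $n$. Kim et al.~\cite{KFBLW} prove finite-sample upper and lower bounds for PCR with an eigenvalue threshold, improving on \cite{HW}, for independent sub-Gaussian or Gaussian coordinates. For $d=n$ and independent sub-Gaussian coordinates, Bartlett et al.~\cite{BLLT} determine the order of the variance and observe that few fixed spectra lead to consistency. For kernels, Barzilai and Shamir \cite{BS} derive upper bounds from self-induced regularization, while Rakhlin and Zhai \cite{RZ} and Haas et al.~\cite{HHLS} prove that overfitting is inconsistent for kernels of Sobolev type. Ayme and Loureiro \cite{AL} bound the risk of linear prediction rules from below in terms of the population spectrum, under moment or symmetry conditions. We are not aware of an earlier lower bound that relates the variance of PCR to the number of components for every design.

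The proof of \eqref{EqIntro} has two parts. A symmetrization shows that the variance is bounded below by the overlap of the principal subspaces of two independent samples. Hence eigenvector delocalization, one of the explanations offered in \cite{HW}, is necessary for any gain. The main work is to show that principal subspaces cannot remain delocalized. Since no concentration inequality is available, we compare the empirical covariance operator with a family of reweighted population covariance operators.

\subsection{Basic notation}

We take $\mathcal H$ to be real and infinite-dimensional, enlarging it if necessary. The operator $g\otimes g$ maps $h$ to $\langle g,h\rangle g$. Inequalities between self-adjoint operators refer to their quadratic forms, scalars are identified with multiples of the identity $I$, and $\|\cdot\|_\infty$ and $\|\cdot\|_2$ stand for the operator norm and the Hilbert--Schmidt norm. For a positive trace class operator $A$ with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\dots$ and $t>0$, put
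\[
N(A,t)=\#\{j:\lambda_j(A)>t\},\qquad \Phi(A,t)=\sum_{j\ge1}\min(\lambda_j(A),t).
\]
Both quantities are nondecreasing in $A$. We have $tN(A,t)\le\Phi(A,t)$, and $\Phi(A,t)\to0$ as $t\to0$. The operator $\min(A,t)$ is bounded by $t$ and by $A$. Therefore every orthogonal projection $P$ of finite rank satisfies
\begin{equation}\label{EqPhi}
\Phi(A,t)\le t\rank(P)+\tr((I-P)A),
\end{equation}
with equality if $P$ is the spectral projection of $A$ for $(t,\infty)$.

\section{Main results}

Throughout, the law of $X$ does not depend on $n$, and $(d_n)$ is a deterministic sequence of integers with $1\le d_n\le n$. The proofs are given in Section \ref{SecProofs}.

\subsection{Principal component analysis}

Let $\Sigma=\E(X\otimes X)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenvectors $u_1,u_2,\dots$. Write
\[
\hat\Sigma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i=\sum_{j\ge1}\hat\lambda_{n,j}\,\hat u_{n,j}\otimes\hat u_{n,j},
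\qquad \hat P_{n,d}=\sum_{j\le d}\hat u_{n,j}\otimes\hat u_{n,j},
\]
with nonincreasing eigenvalues and an orthonormal basis of eigenvectors. Ties are broken by any measurable rule that depends only on $\hat\Sigma_n$. We call
\[
r_{n,d}=N(\E\hat P_{n,d},3/4)
\]
the \emph{number of stable directions}. It is the largest dimension of a deterministic subspace whose unit vectors $h$ all satisfy $\E\|\hat P_{n,d}h\|^2>3/4$. In particular, $r_{n,d}\le4d/3$.

\subsection{Principal component regression}

If $\hat\lambda_{n,d}>0$, then the PCR estimator is
\[
\hat f_{n,d}=\sum_{j\le d}\hat\lambda_{n,j}^{-1}\Big\langle\frac1n\sum_{i=1}^nY_iX_i,\hat u_{n,j}\Big\rangle\hat u_{n,j}.
\]
By \cite[Lemma 1]{HW}, its prediction error satisfies
\[
\E\big(\|\Sigma^{1/2}(\hat f_{n,d}-f)\|^2\,\big|\,X_1,\dots,X_n\big)=\|\Sigma^{1/2}(I-\hat P_{n,d})f\|^2+V_{n,d},
\]
where
\[
V_{n,d}=\frac{\sigma^2}{n}\sum_{j\le d}\frac{\langle\hat u_{n,j},\Sigma\hat u_{n,j}\rangle}{\hat\lambda_{n,j}}.
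\]
A lower bound for the variance $V_{n,d}$ is thus a lower bound for the prediction error at every $f$. If $\hat\lambda_{n,d}=0$, then the estimator is not defined, and we set $V_{n,d}=\infty$. Note that $V_{n,d}$ is nondecreasing in $d$.

A sequence of real numbers $(v_n)$ is called a \emph{variance bound} for $X$ and $(d_n)$ if
\[
\P(V_{n,d_n}\le\sigma^2v_n)\ge1/2\qquad\text{for all large }n.
\]
Any high probability bound of the kind proved in \cite{HW} provides such a sequence.

\subsection{Main result for arbitrary designs}

\begin{thm}\label{ThmMain}
There is an absolute constant $c>0$ such that the following holds whenever $\E\|X\|^2<\infty$. Every variance bound $(v_n)$ satisfies
\begin{equation}\label{EqMain}
\sum_{m\ge n}\frac{v_m}{m}\ge c\,\frac{d_n}{n}\qquad\text{for infinitely many }n.
\end{equation}
Moreover, almost surely,
\begin{equation}\label{EqMainAS}
\sum_{m\ge n}\frac{V_{m,d_m}}{m}\ge c\,\frac{\sigma^2d_n}{n}\qquad\text{for infinitely many }n.
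\end{equation}
\end{thm}

For instance, if the conditional prediction error is $O_\P(n^{-\gamma})$ for some $\gamma>0$ and a single $f$, then $d_n=O(n^{1-\gamma})$ along a subsequence. If $d_n/n$ is bounded away from zero, then both series diverge. The condition $\E\|X\|^2<\infty$ cannot be dropped, see Remark \ref{RemMoment}. We have not tried to optimize $c$.

Theorem \ref{ThmMain} will follow from a statement about principal component analysis alone.

\begin{thm}\label{ThmPCA}
Suppose that $\E\|X\|^2<\infty$, that $d_n\to\infty$, and that $\P(\hat\lambda_{n,d_n}>0)\ge1/2$ for all large $n$. Then, with $c_0=2^{-32}$,
\[
\sum_{m\ge n}\frac{r_{m,d_m}}{m^2}\ge c_0\frac{d_n}{n}\qquad\text{for infinitely many }n.
\]
\end{thm}

If $d_n=\lceil n^a\rceil$ with $0<a<1$, it follows under these assumptions that $\limsup_nr_{n,d_n}/d_n\ge c_0(1-a)$. No spectral gap is needed for this.

\begin{remark}
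Theorem \ref{ThmMain} also applies to a dimension $\hat d_n$ that is computed from the design, for example by thresholding the eigenvalues. Indeed, if each of the events $\{\hat d_n\ge d_n\}$ and $\{V_{n,\hat d_n}\le\sigma^2v_n\}$ has probability at least $3/4$ for all large $n$, then $(v_n)$ is a variance bound for $(d_n)$.
\end{remark}

\subsection{Designs attaining the lower bound}

We call a positive sequence $(v_n)$ \emph{regular} if $v_n$ is nonincreasing and $nv_n$ is nondecreasing and unbounded. In what follows it is enough to check this from some index $n_0$ on, since the earlier terms can be replaced by $v_{n_0}$.

\begin{thm}\label{ThmConverse}
Suppose that $d_n=o(n)$, and let $(v_n)$ be a regular sequence with
\begin{equation}\label{EqConverse}
\sum_{m\ge n}\frac{v_m}{m}\ge\frac{d_n}{n}\qquad\text{for all large }n.
\end{equation}
Then, for every positive trace class operator $\Sigma$ of infinite rank, there is a centered design with covariance operator $\Sigma$ such that
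\[
\P(V_{n,d_n}\le37\sigma^2v_n)\to1.
\]
\end{thm}

Condition \eqref{EqConverse} is required for all large $n$, whereas \eqref{EqMain} holds infinitely often. The difference disappears if $(n/d_n)\sum_{m\ge n}v_m/m$ has a limit in $[0,\infty]$. In that case, for $d_n=o(n)$ and regular $(v_n)$, a multiple of $(v_n)$ is a variance bound for some design if and only if the limit is positive.

The designs in Theorem \ref{ThmConverse} are supported on the eigendirections of $\Sigma$, and they explain the form of \eqref{EqMain}. A direction that is drawn with probability $p$ contributes about $\min(p,1/n)$ to $\E\rank(\hat\Sigma_n)/n$. At sample size $m$, it contributes at most a multiple of $\sigma^2\min(mp^2,1/m)$ to the expected variance. For $p\ll1/n$ it therefore costs almost nothing at sample size $n$, but
\[
\sum_{m\ge n}\frac{\min(mp^2,1/m)}{m}\asymp\min(p,1/n).
\]

\begin{example}[Polynomial dimension]
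Let $d_n=\lceil n^a\rceil$ with $0<a<1$. Then $\sum_{m\ge n}d_m/m^2\sim(1-a)^{-1}d_n/n$. By Theorem \ref{ThmMain}, the sequence
\[
\kappa\,(1-a)\,\frac{d_n}{n}
\]
is not a variance bound for any design if $\kappa<c$. By Theorem \ref{ThmConverse} with $v_n=2(1-a)n^{a-1}$, it is a variance bound for some design if $\kappa=74$. The largest lasting gain over $\sigma^2d_n/n$ is therefore a constant factor of order $1/(1-a)$.
\end{example}

\begin{example}[Almost linear dimension]\label{ExLog}
Let $d_n=\lceil n/\log^bn\rceil$ for $n\ge3$, where $b>0$. We have $\sum_{m\ge n}b/(m\log^{b+1}m)\sim d_n/n$. As before,
\[
\kappa\,\frac{b}{\log n}\,\frac{d_n}{n}
\]
is never a variance bound if $\kappa<c$, and it is one for some design if $\kappa=74$. This unbounded gain is available even for $\lambda_j=j^{-2}$ or $\lambda_j=e^{-j}$, although these spectra satisfy the effective rank condition that defines the classical regime in \cite{HW}.
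\end{example}

\begin{example}[Gains along subsequences]
Keep $v_n$ constant and $nv_n$ constant on alternating, sufficiently long intervals. This produces a regular sequence with $\sum_nv_n/n=\infty$ and $v_n\le\log(n)/n$ infinitely often. Theorem \ref{ThmConverse} applies to it for every $d_n=o(n)$. Hence the restrictions in the preceding examples concern gains that hold for all large $n$. Along a subsequence, much larger gains are possible.
\end{example}

\subsection{Sub-Gaussian designs}

We now impose the condition under which the results of \cite{HW} are proved.

\begin{assumption}\label{SubGauss}
There is a constant $L$ such that $\E^{1/p}|\langle h,X\rangle|^p\le L\sqrt p\,\|\Sigma^{1/2}h\|$ for all $h\in\mathcal H$ and $p\ge1$.
\end{assumption}

In this class, a lasting improvement of $\sigma^2d_n/n$ by any fixed factor rules out even the rate $\log^{-1-\delta}n$, $\delta>0$.

\begin{thm}\label{ThmSubGauss}
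(i) Under Assumption \ref{SubGauss}, almost surely,
\[
\limsup_{n\to\infty}\frac{V_{n,d_n}}{\sigma^2d_n/n}\ge1\qquad\text{or}\qquad\sum_{m\ge n}\frac{V_{m,d_m}}{m}=\infty\ \text{ for all }n.
\]
(ii) If $(v_n)$ is regular, $v_n\to0$ and $\sum_nv_n/n=\infty$, then there is a centered Gaussian design with $\max_{d\le n}V_{n,d}=O_\P(\sigma^2v_n)$.
\end{thm}

In Example \ref{ExLog}, sub-Gaussian designs thus have no lasting gain if $b>1$. If $b\le1$, then (ii) with $v_n=1/(\log n\log\log n)$ gives a Gaussian design with an unbounded gain. Unlike Theorem \ref{ThmMain}, Theorem \ref{ThmSubGauss} follows from existing techniques. Part (i) uses the change of norm argument of \cite{HW}. The divergence argument in (i) and the spectrum in (ii) are adapted from the description of all possible sequences of effective ranks in the appendix of \cite{BLLT}.

\section{Main tools}

The results of this section use only that $\E\|X\|^2<\infty$. We put $Q=64$.

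\subsection{Variance and stable directions}

\begin{lemma}\label{LemOverlap}
Let $\mathcal E\subseteq\{\hat\lambda_{n,d}>0\}$ be an event determined by $X_1,\dots,X_n$. Then
\[
\E(V_{n,d}\ind_{\mathcal E})\ge\frac{\sigma^2}{n}\big\|\E(\hat P_{n,d}\ind_{\mathcal E})\big\|_2^2.
\]
Moreover, if $\P(V_{n,d}\le\sigma^2v)\ge1/2$ for a real number $v$, then $r_{n,d}\le16nv$.
\end{lemma}

\begin{proof}
We drop the indices $n,d$ and mark with a prime the objects computed from an independent copy of the sample. Since $\E\hat\Sigma'=\Sigma$,
\[
\frac{n}{\sigma^2}\E(V\ind_{\mathcal E})
=\E\Big(\ind_{\mathcal E}\sum_{j\le d}\frac{\langle\hat u_j,\hat\Sigma'\hat u_j\rangle}{\hat\lambda_j}\Big)
\ge\E\Big(\ind_{\mathcal E}\ind_{\mathcal E'}\sum_{j,k\le d}\frac{\hat\lambda_k'}{\hat\lambda_j}\langle\hat u_j,\hat u_k'\rangle^2\Big).
\]
Exchanging the two samples shows that $\hat\lambda_k'/\hat\lambda_j$ can be replaced by the average of $\hat\lambda_k'/\hat\lambda_j$ and $\hat\lambda_j/\hat\lambda_k'$, which is at least one. The right-hand side is therefore at least $\E(\ind_{\mathcal E}\ind_{\mathcal E'}\tr(\hat P\hat P'))=\|\E(\hat P\ind_{\mathcal E})\|_2^2$.

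For the second claim, take $\mathcal E=\{V\le\sigma^2v\}$. Then $\E(\hat P\ind_{\mathcal E})\ge\E\hat P-1/2$, so that $\E(\hat P\ind_{\mathcal E})$ has at least $r_{n,d}$ eigenvalues above $1/4$.
\end{proof}

\subsection{Reweighted covariance operators}

A large eigenvalue of $\Sigma$ may be caused by an event that is too rare to occur in the sample. We therefore give a small weight to points of high leverage. Reweighting for this purpose is used in matrix approximation by Cohen et al.~\cite{CLMMPS}. The fixed point equation below is the population version of a regularized M-estimator of scatter (see \cite{Mar,RKN}).

\begin{lemma}\label{LemWeights}
For all $n\ge1$ and $\theta>0$, there are a measurable function $w=w_{n,\theta}:\mathcal H\to(0,1]$ and operators $\Gamma=\Gamma_{n,\theta}$ and $M=M_{n,\theta}$ such that
\begin{equation}\label{EqFixed}
\Gamma=\E\big(w(X)X\otimes X\big),\qquad M=\theta+n\Gamma,\qquad w(x)=\frac1{1+\langle x,M^{-1}x\rangle}.
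\end{equation}
We have $0\le\Gamma\le\Sigma$, and $w_{n,\theta}$ and $\Gamma_{n,\theta}$ are nondecreasing in $n$ and in $\theta$.
\end{lemma}

\begin{proof}
Starting from $\Gamma^{(0)}=0$, define
\[
w^{(k)}(x)=\frac1{1+\langle x,(\theta+n\Gamma^{(k)})^{-1}x\rangle},\qquad\Gamma^{(k+1)}=\E\big(w^{(k)}(X)X\otimes X\big).
\]
Inversion reverses the order of positive operators. By induction, $w^{(k)}$ and $\Gamma^{(k)}$ are thus nondecreasing in each of $k$, $n$ and $\theta$. Let $w$ be the pointwise limit of $w^{(k)}$. By dominated convergence, $\Gamma^{(k)}$ tends to $\E(w(X)X\otimes X)$ in trace norm, and \eqref{EqFixed} follows by passing to the limit.
\end{proof}

The next lemma takes the place of a concentration inequality. Following a resolvent through rank-one updates is a standard device, see for instance \cite{SV}.

\begin{lemma}\label{LemResolvent}
Let $\Gamma$ and $M$ be as in \eqref{EqFixed}. Then, for all $m\ge1$,
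\[
\E(M+m\hat\Sigma_m)^{-1}\le(M+m\Gamma)^{-1}.
\]
\end{lemma}

\begin{proof}
Put $R_k=(M+\sum_{i\le k}X_i\otimes X_i)^{-1}$ and $\bar R_k=\E R_k$. The operator $\bar R_k$ is invertible, since it is bounded below by $\E(\|M\|_\infty+\sum_{i\le k}\|X_i\|^2)^{-1}>0$. The Sherman--Morrison formula and $R_k\le M^{-1}$ give
\[
R_{k+1}=R_k-\frac{R_k(X_{k+1}\otimes X_{k+1})R_k}{1+\langle X_{k+1},R_kX_{k+1}\rangle}\le R_k-w(X_{k+1})R_k(X_{k+1}\otimes X_{k+1})R_k.
\]
We take expectations and apply Jensen's inequality to $\|\Gamma^{1/2}R_kh\|^2$. This yields
\[
\bar R_{k+1}\le\bar R_k-\E(R_k\Gamma R_k)\le\bar R_k-\bar R_k\Gamma\bar R_k\le(\bar R_k^{-1}+\Gamma)^{-1},
\]
where the last step is $I-B\le(I+B)^{-1}$ for $B=\bar R_k^{1/2}\Gamma\bar R_k^{1/2}$. Hence $\bar R_{k+1}^{-1}\ge\bar R_k^{-1}+\Gamma$, and the claim follows from $\bar R_0^{-1}=M$.
\end{proof}

\subsection{Bounds for empirical eigenvectors}

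Large eigenvalues of $\Gamma$ give rise to stable directions once the sample is large enough and the cut-off has dropped below them.

\begin{lemma}\label{LemStable}
Let $n\ge1$ and $t>0$. If $m\ge Qn$ and $\P(\hat\lambda_{m,d}>t/Q)\le1/16$, then
\[
N(\Gamma_{n,nt},t)\le2r_{m,d}.
\]
\end{lemma}

\begin{proof}
Let $\theta=nt$, $\Gamma=\Gamma_{n,\theta}$ and $M=M_{n,\theta}$. Let $P$ be the spectral projection of $\Gamma$ for $(t,\infty)$, and let $k$ be its rank. Then $P$ commutes with $M$, and we have $M\ge2\theta$ on the range of $P$ and $M\le2\theta$ on its kernel. Let $\Pi=I-\hat P_{m,d}$, let $F$ be the range of $\Pi$, and let $\tilde\Pi$ be the orthogonal projection onto $M^{1/2}F$.

We first compare $\Pi$ with $\tilde\Pi$. For $h\ne0$, we have $\|PM^{1/2}h\|^2\ge2\theta\|Ph\|^2$ and $\|(I-P)M^{1/2}h\|^2\le2\theta\|(I-P)h\|^2$, and hence
\[
\frac{\|Ph\|^2}{\|h\|^2}\le\frac{\|PM^{1/2}h\|^2}{\|M^{1/2}h\|^2}.
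\]
The max-min principle on $F$ and on $M^{1/2}F$ gives $\lambda_j(\Pi P\Pi)\le\lambda_j(\tilde\Pi P\tilde\Pi)$ for all $j$. Therefore
\begin{equation}\label{EqAngles}
\tr(P\Pi)\le\tr(P\tilde\Pi).
\end{equation}

Next, put $\kappa=m/(Qn)\ge1$ and $\mathcal E=\{\hat\lambda_{m,d}\le t/Q\}$. On $\mathcal E$, every $h\in F$ satisfies $\langle h,m\hat\Sigma_mh\rangle\le\kappa\theta\|h\|^2\le\kappa\langle h,Mh\rangle$. With $B=M^{-1/2}(M+m\hat\Sigma_m)M^{-1/2}$, this gives
\[
\|B^{1/2}\tilde\Pi B^{1/2}\|_\infty=\|\tilde\Pi B\tilde\Pi\|_\infty\le1+\kappa\le2\kappa,
\]
so that $\tilde\Pi\le2\kappa B^{-1}$ on $\mathcal E$. Write $\gamma_j=\lambda_j(\Gamma)$. By \eqref{EqAngles} and Lemma \ref{LemResolvent},
\[
\E\big(\tr(P\Pi)\ind_{\mathcal E}\big)\le2\kappa\,\E\tr(PB^{-1})\le2\kappa\sum_{j\le k}\frac{\theta+n\gamma_j}{\theta+n\gamma_j+m\gamma_j}\le2\kappa k\,\frac{2n}{m}=\frac{k}{16}.
\]
The complement of $\mathcal E$ contributes at most $k/16$ as well. Thus the compression of the positive operator $I-\E\hat P_{m,d}$ to the range of $P$ has trace at most $k/8$. At least $k/2$ of its eigenvalues are then smaller than $1/4$, which shows that $r_{m,d}\ge k/2$.
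\end{proof}

\subsection{Bounds for empirical eigenvalues}

Empirical eigenvalues above $t$ arise either from correlations between observations or from single observations of large norm. The next lemma bounds the second contribution by an increment of $\Phi$, so that it can later be summed over scales.

\begin{lemma}\label{LemCount}
Let $n\ge1$, $t>0$, $\theta=nt$ and $\Gamma=\Gamma_{n,\theta}$. Suppose that either $\Gamma'=0$, or $\Gamma'=\Gamma_{n',\theta'}$ with $n'\le n/16$ and $\theta'\le\theta/16$. Then
\[
t\,\E N(\hat\Sigma_n,t)\le\frac{16}{t}\sum_{j\ge1}\min(\lambda_j(\Gamma),t)^2+8\big(\Phi(\Gamma,t)-\Phi(\Gamma',t)\big).
\]
\end{lemma}

\begin{proof}
Let $w=w_{n,\theta}$, and let $M$, $P$, $k$ and $\gamma_j$ be as in the previous proof. Put
\[
Z_i=w(X_i)^{1/2}(I-P)X_i,\qquad\pi=\P(\|Z_1\|^2>\theta/4).
\]
Call an index $i\le n$ good if
\[
w(X_i)\langle PX_i,M^{-1}PX_i\rangle\le1/4\qquad\text{and}\qquad\|Z_i\|^2\le\theta/4,
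\]
and bad otherwise. The first of these variables has expectation $\tr(PM^{-1}\Gamma)\le k/n$. So the expected number of bad indices is at most $4k+n\pi$. A good index satisfies
\[
1-w(X_i)=w(X_i)\langle X_i,M^{-1}X_i\rangle\le\frac14+\frac{\|Z_i\|^2}{\theta}\le\frac12.
\]
Let $S=\sum_{i\text{ good}}Z_i\otimes Z_i$. If $Ph=0$ and $h$ is orthogonal to $X_i$ for all bad $i$, then the last display gives $\langle h,n\hat\Sigma_nh\rangle\le2\langle h,Sh\rangle$. By the min-max principle,
\[
N(\hat\Sigma_n,t)\le k+\#\{i\text{ bad}\}+N(S,\theta/2).
\]
The nonzero eigenvalues of $S$ are those of the Gram matrix of the good $Z_i$, whose diagonal entries are at most $\theta/4$. Hence the off-diagonal part of this matrix has at least $N(S,\theta/2)$ eigenvalues above $\theta/4$, and
\[
\E N(S,\theta/2)\le\frac{16}{\theta^2}\,\E\sum_{i\ne l}\langle Z_i,Z_l\rangle^2\le\frac{16n^2}{\theta^2}\|(I-P)\Gamma\|_2^2=\frac{16}{t^2}\sum_{j>k}\gamma_j^2.
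\]
Altogether,
\begin{equation}\label{EqCount}
t\,\E N(\hat\Sigma_n,t)\le5kt+\frac{16}{t}\sum_{j>k}\gamma_j^2+\theta\pi\le\frac{16}{t}\sum_{j\ge1}\min(\gamma_j,t)^2+\theta\pi.
\end{equation}

It remains to bound $\theta\pi$. Let $w'=0$ in the first case of the lemma and $w'=w_{n',\theta'}$ in the second. In the second case, Lemma \ref{LemWeights} gives $M_{n',\theta'}\le M/16$, so that
\[
\frac1{w'(x)}\ge16\langle x,M^{-1}x\rangle\ge\frac8\theta\|(I-P)x\|^2.
\]
In both cases we thus have $w'\le w$ and $w'(x)\|(I-P)x\|^2\le\theta/8$. Using \eqref{EqPhi} for $\Gamma'$ and its equality case for $\Gamma$, we obtain
\[
\Phi(\Gamma,t)-\Phi(\Gamma',t)\ge\tr\big((I-P)(\Gamma-\Gamma')\big)=\E\big((w-w')(X)\|(I-P)X\|^2\big)\ge\frac{\theta\pi}{8}.
\]
Together with \eqref{EqCount}, this proves the claim.
\end{proof}

\section{Proofs}\label{SecProofs}

\subsection{Proof of Theorem \ref{ThmPCA}}

Write $r_m=r_{m,d_m}$. If the claim fails, then there is an $n_*$ such that $\P(\hat\lambda_{n_*,d_{n_*}}>0)\ge1/2$ and
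\begin{equation}\label{EqContra}
\sum_{m\ge n}\frac{r_m}{m^2}\le c_0\frac{d_n}{n}\qquad\text{for all }n\ge n_*.
\end{equation}
We will follow $\Phi$ along an increasing sequence of reweighted covariance operators and a decreasing sequence of levels.

\medskip\noindent\emph{Step 1: Choice of scales.}
Choose $t_0>0$ with $\P(\hat\lambda_{n_*,d_{n_*}}>t_0)>1/16$. For $s\ge0$, put
\[
t_s=Q^{-s}t_0,\qquad T_s=\max\big\{n:\P(\hat\lambda_{n,d_n}>t_s)>1/16\big\}.
\]
We have $T_s\ge n_*$, and $T_s$ is finite because $\E\hat\lambda_{n,d_n}\le\tr(\Sigma)/d_n\to0$. Set $n_0=T_0$ and, for $s\ge1$,
\[
n_s=\begin{cases}T_s&\text{if }T_s>Q^2n_{s-1},\\ Qn_{s-1}&\text{otherwise.}\end{cases}
\]
We call $s$ a jump if $s=0$ or if the first case occurs. By construction, $n_s\ge Qn_{s-1}$ and $T_s\le Qn_s$. The numbers $\theta_s=n_st_s$ satisfy $\theta_s>Q\theta_{s-1}$ if $s\ge1$ is a jump, and $\theta_s=\theta_{s-1}$ if $s$ is not a jump. By Lemma \ref{LemWeights}, the operators $\Gamma_{-1}=0$ and $\Gamma_s=\Gamma_{n_s,\theta_s}$ form a nondecreasing sequence bounded by $\Sigma$. Define
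\[
a_s=t_sd_{n_s}\ind_{\{s\text{ is a jump}\}},\qquad\ell_s=t_sN(\Gamma_s,t_s),\qquad\phi_s=\Phi(\Sigma,t_s).
\]
Then $\phi_s$ decreases to zero and $\ell_s\le\phi_s$. Since $n_s=T_s$ at a jump, we also have
\begin{equation}\label{EqA}
a_s\le16\,t_s\,\E N(\hat\Sigma_{n_s},t_s)\le16\,\E\Phi(\hat\Sigma_{n_s},t_s)\le16\phi_s.
\end{equation}
The last inequality is \eqref{EqPhi} with the spectral projection of $\Sigma$ for $(t_s,\infty)$.

\medskip\noindent\emph{Step 2: Bounding $\ell_s$ in terms of $a_s$.}
The sets $I_s=\{m:Qn_s<m\le2Qn_s\}$ are pairwise disjoint and satisfy $\sum_{m\in I_s}m^{-2}\ge1/(4Qn_s)$. Let $s\ge1$ and $m\in I_s$. Then $m>T_s$, so that $\P(\hat\lambda_{m,d_m}>t_{s-1}/Q)\le1/16$. As $m\ge Qn_{s-1}$, Lemma \ref{LemStable} gives $N(\Gamma_{s-1},t_{s-1})\le2r_m$. Dividing by $m^2$ and summing over $I_s$, we get
\[
\ell_{s-1}\le8Qn_st_{s-1}\sum_{m\in I_s}\frac{r_m}{m^2}=8Q^2\theta_s\sum_{m\in I_s}\frac{r_m}{m^2}.
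\]
Fix a jump $i$, and sum this inequality over those $s\ge1$ for which $i$ is the last jump not exceeding $s$. These indices satisfy $\theta_s=\theta_i$ and $I_s\subseteq[n_i,\infty)$. By \eqref{EqContra}, the sum is at most $8Q^2\theta_ic_0d_{n_i}/n_i=8Q^2c_0a_i$. Consequently, for all $K\ge0$,
\begin{equation}\label{EqStep2}
\sum_{s=0}^K\ell_s\le8Q^2c_0\sum_{s=0}^{K+1}a_s\le8Q^2c_0\Big(\sum_{s=0}^Ka_s+16\phi_K\Big).
\end{equation}

\medskip\noindent\emph{Step 3: Bounding $a_s$ in terms of $\ell_s$.}
Introduce the nonnegative numbers
\[
H_s=\frac1{t_s}\sum_{j\ge1}\min(\lambda_j(\Gamma_s),t_s)^2,\qquad G_s=\Phi(\Gamma_s,t_s)-\Phi(\Gamma_{s-1},t_s).
\]
At a jump, Lemma \ref{LemCount} applies with $\Gamma=\Gamma_s$ and $\Gamma'=\Gamma_{s-1}$. With the first inequality in \eqref{EqA}, it yields
\begin{equation}\label{EqAHG}
a_s\le256H_s+128G_s.
\end{equation}
This is trivially true for all other $s$.

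Let $\gamma$ be a positive eigenvalue of $\Gamma_s$, and let $l\ge0$ be minimal with $\gamma>t_{s+l+1}$. Then $\min(\gamma,t_s)\le Q^{-l}t_s$. Since $\Gamma_s\le\Gamma_{s+l+1}$, it follows that
\[
H_s\le t_s\sum_{l\ge0}Q^{-2l}N(\Gamma_s,t_{s+l+1})\le Q\sum_{l\ge0}Q^{-l}\ell_{s+l+1}.
\]
We sum over $s\le K$ and use that $\ell_s\le\phi_K$ for $s>K$. This gives
\[
\sum_{s=0}^KH_s\le Q\sum_{l\ge0}Q^{-l}\Big(\sum_{s=0}^K\ell_s+(l+1)\phi_K\Big)\le2Q\Big(\sum_{s=0}^K\ell_s+\phi_K\Big).
\]
For the second term in \eqref{EqAHG}, note that
\[
\Phi(\Gamma_s,t_s)-\Phi(\Gamma_s,t_{s+1})\le t_sN(\Gamma_s,t_{s+1})\le Q\ell_{s+1}.
\]
Rearranging the sum, we find
\[
\sum_{s=0}^KG_s=\Phi(\Gamma_K,t_K)+\sum_{s=0}^{K-1}\big(\Phi(\Gamma_s,t_s)-\Phi(\Gamma_s,t_{s+1})\big)\le\phi_K+Q\sum_{s=0}^K\ell_s.
\]
Hence \eqref{EqAHG} implies
\begin{equation}\label{EqStep3}
\sum_{s=0}^Ka_s\le640Q\Big(\sum_{s=0}^K\ell_s+\phi_K\Big).
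\end{equation}

\medskip\noindent\emph{Step 4: Conclusion.}
We insert \eqref{EqStep2} into \eqref{EqStep3}. Since $5120\,Q^3c_0\le1/2$, the result is
\[
\sum_{s=0}^Ka_s\le\frac12\sum_{s=0}^Ka_s+(8+640Q)\phi_K.
\]
Thus $a_0\le(16+1280Q)\phi_K$ for every $K$. The right-hand side tends to zero, whereas $a_0=t_0d_{n_0}>0$. This contradicts \eqref{EqContra}.\qed

\subsection{Proof of Theorem \ref{ThmMain}}

We first prove \eqref{EqMain} with the constant $c_1=c_0/16$. Let $(v_n)$ be a variance bound. Then $\P(\hat\lambda_{n,d_n}>0)\ge1/2$ and, by Lemma \ref{LemOverlap}, $r_{n,d_n}\le16nv_n$ for all large $n$. If $d_n\to\infty$, the claim follows from Theorem \ref{ThmPCA}.

Otherwise, $d=\liminf_nd_n$ is finite. We have $\lambda_d>0$, since $\rank(\hat\Sigma_n)\le\rank(\Sigma)$ almost surely. By the law of large numbers, $\|\hat\Sigma_m-\Sigma\|_\infty\to0$ almost surely, and hence
\begin{equation}\label{EqFixedD}
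mV_{m,d}\to\sigma^2d\qquad\text{almost surely}.
\end{equation}
As $d_m\ge d$ for large $m$, we get $v_m\ge d/(2m)$ for large $m$. So $\sum_{m\ge n}v_m/m\ge d/(2n)$ for all large $n$, and infinitely many of these $n$ satisfy $d_n=d$.

We now prove \eqref{EqMainAS} with $c=c_1/8$. A permutation of $X_1,\dots,X_k$ does not change $V_{m,d_m}$ for $m\ge k$. By the Hewitt--Savage law, the event in \eqref{EqMainAS} has probability zero or one. Suppose that it has probability zero. Then there are an integer $n_*$ and an event $\mathcal E$ with $\P(\mathcal E)\ge3/4$ on which
\[
\sum_{m\ge n}\frac{V_{m,d_m}}{m}\le c\,\frac{\sigma^2d_n}{n}\qquad\text{for all }n\ge n_*.
\]
For $m\ge n_*$, let $\sigma^2v_m$ be a median of $V_{m,d_m}$. These medians are finite, so $(v_m)$ is a variance bound. Since $\P(\mathcal E\cap\{V_{m,d_m}\ge\sigma^2v_m\})\ge1/4$, we have $\E(V_{m,d_m}\ind_{\mathcal E})\ge\sigma^2v_m/4$. Taking expectations on $\mathcal E$ gives $\sum_{m\ge n}v_m/m\le4cd_n/n<c_1d_n/n$ for all $n\ge n_*$. This contradicts the first part.\qed

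\subsection{Proof of Theorem \ref{ThmConverse}}

\begin{lemma}\label{LemSequence}
For every regular sequence $(v_n)$, there is a nonincreasing sequence $(q_j)$ in $(0,1]$ that tends to zero and satisfies, for all large $n$,
\[
\sum_{j\ge1}\min(1,nq_j)\ge4n\sum_{m\ge n}\frac{v_m}{m},\qquad\sum_{j\ge1}\min(1,nq_j)^2\le18nv_n.
\]
\end{lemma}

\begin{proof}
Let $J(m)=\lceil8mv_m\rceil$ and $q_j=1/\min\{m:J(m)\ge j\}$. Then $\#\{j:q_j\ge1/m\}=J(m)$. For $l=1,2$, telescoping gives
\[
\sum_{j\ge1}\min(1,nq_j)^l=n^l\sum_{m\ge n}J(m)\big(m^{-l}-(m+1)^{-l}\big).
\]
For $l=1$, we use $J(m)/(m(m+1))\ge4v_m/m$. For $l=2$ and large $n$, we have $J(m)\le9mv_m\le9mv_n$ for all $m\ge n$. Moreover, $m(m^{-2}-(m+1)^{-2})\le2/(m(m+1))$, and the latter terms sum to $2/n$.
\end{proof}

We first select an infinite subsequence $(p_j)$ of $(q_j)$ such that
\begin{equation}\label{EqP}
\sum_{j\ge1}p_j\le1\qquad\text{and}\qquad\sum_{j\ge1}\min(1,np_j)\ge3d_n\quad\text{for all large }n.
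\end{equation}
If $\sum_jq_j<\infty$, we delete finitely many terms so that the rest sum to at most one. By \eqref{EqConverse}, the sum $\sum_j\min(1,nq_j)$ is at least $4d_n$ for large $n$. It also tends to infinity, and the deletion changes it by a bounded amount. Hence \eqref{EqP} holds.

If $\sum_jq_j=\infty$, we use $d_n=o(n)$ to choose integers $m_1<m_2<\dots$ with
\begin{equation}\label{EqMk}
3d_n/n\le2^{-k-1}\qquad\text{for all }n\ge m_k.
\end{equation}
Since $q_j\to0$, there are disjoint finite sets $F_1,F_2,\dots$ such that $q_j\le1/m_{k+1}$ for $j\in F_k$ and $2^{-k-1}\le\sum_{j\in F_k}q_j\le2^{-k}$. We keep the indices in these sets. For $m_k\le n<m_{k+1}$, the set $F_k$ alone contributes at least $n2^{-k-1}\ge3d_n$ to the second sum in \eqref{EqP}.

Now let $\lambda_j$ be the positive eigenvalues of $\Sigma$, with eigenvectors $u_j$. Let $X$ take each of the two values
\[
\pm(\lambda_j/p_j)^{1/2}u_j
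\]
with probability $p_j/2$, for $j\ge1$, and the value $0$ with the remaining probability. Then $X$ is centered and has covariance operator $\Sigma$. If $\nu_j$ denotes the number of $i\le n$ for which $X_i$ is a nonzero multiple of $u_j$, then
\[
\hat\Sigma_n=\sum_{j\ge1}\frac{\lambda_j\nu_j}{np_j}\,u_j\otimes u_j.
\]
This operator has rank $D=\#\{j:\nu_j\ge1\}$. On the event $\{D\ge d_n\}$, we have
\[
V_{n,d_n}\le V_{n,D}=\frac{\sigma^2}{n}W,\qquad\text{where }W=\sum_{j:\nu_j\ge1}\frac{np_j}{\nu_j}.
\]
We apply Lemma \ref{LemOccupancy} from the appendix. In its notation, $A_1\ge3d_n$ and $A_2\le18nv_n$ for large $n$, and $A_1\to\infty$. Thus
\[
\P(D<d_n)\le\frac{12}{A_1}\to0,\qquad\P(W>37nv_n)\le\frac{288}{nv_n}\to0,
\]
which proves the theorem.\qed

\begin{remark}\label{RemMoment}
A similar construction shows that Theorem \ref{ThmMain} fails without $\E\|X\|^2<\infty$, where $\langle h,\Sigma h\rangle$ is read as $\E\langle h,X\rangle^2$. Let $d_n\to\infty$ with $d_n=o(n)$, and take $m_k$ as in \eqref{EqMk}. Split an orthonormal system into blocks, the $k$th of size $m_{k+1}^3$. Draw each vector of the $k$th block with probability $2^{-k}m_{k+1}^{-3}$, and multiply it by a random sign and by $b_k^{1/2}$, where $b_k>m_{k+1}b_{k-1}>0$. Let $m_k\le n<m_{k+1}$. By Lemma \ref{LemOccupancy}, at least $d_n$ vectors of the $k$th block are observed, with probability tending to one. Their empirical eigenvalues are at least $b_k/n>b_{k-1}$ and so exceed those of all earlier blocks. The $d_n$ leading eigenvectors then lie in the span of at most $n$ observed vectors, each of probability at most $n^{-3}$. Hence $V_{n,d_n}\le\sigma^2n^{-2}$, and the variance bound $v_n=n^{-2}$ violates \eqref{EqMain}.
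\end{remark}

\subsection{Proof of Theorem \ref{ThmSubGauss}}

(i) Suppose first that $\Sigma$ has finite rank. Then either $V_{n,d_n}=\infty$ infinitely often, or $d_n\le\rank(\Sigma)$ for all large $n$ and \eqref{EqFixedD} gives $nV_{n,d_n}/(\sigma^2d_n)\to1$. We may therefore assume that the rank is infinite.

Let $\mathcal N(\mu)=\sum_j\lambda_j/(\lambda_j+\mu)$ for $\mu>0$. The vector $(\Sigma+\mu)^{-1/2}X$ satisfies Assumption \ref{SubGauss}, and its covariance operator has norm at most one and trace $\mathcal N(\mu)$. By Koltchinskii and Lounici \cite[Theorem 9]{KL}, there is a constant $C$ depending only on $L$ such that, if $\max(1,\mathcal N(\mu))\le x\le n$, then
\[
\|(\Sigma+\mu)^{-1/2}(\hat\Sigma_n-\Sigma)(\Sigma+\mu)^{-1/2}\|_\infty\le C\sqrt{x/n}
\]
with probability at least $1-e^{-x}$. Fix $\eta\in(0,1/4]$, put $\delta=\min(1,\eta^2/C^2)$, and let
\[
k_n=\#\{k:\mathcal N(\lambda_k)\le\delta n\}.
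\]
The sequence $\mathcal N(\lambda_k)$ is nondecreasing and at least $k/2$. So $k_n$ is finite, and it is positive for large $n$. Take $\mu_n=\lambda_{k_n}$ and $x=\delta n$. By the Borel--Cantelli lemma, almost surely for all large $n$,
\[
(1-\eta)\Sigma-\eta\mu_n\le\hat\Sigma_n\le(1+\eta)\Sigma+\eta\mu_n.
\]
For $j\le k_n$, the first inequality gives $\hat\lambda_{n,j}\ge\mu_n/2$. The second then gives $(1-2\eta)\hat\lambda_{n,j}\le(1+\eta)\langle\hat u_{n,j},\Sigma\hat u_{n,j}\rangle$. Hence, almost surely for all large $n$,
\begin{equation}\label{EqSubGauss}
V_{n,d_n}\ge(1-3\eta)\frac{\sigma^2}{n}\min(d_n,k_n).
\end{equation}

We claim that $\sum_k1/\mathcal N(\lambda_k)=\infty$. Put $\tau_k=\sum_{j>k}\lambda_j$, and note that
\[
\lambda_k\mathcal N(\lambda_k)\le\Phi(\Sigma,\lambda_k)=k\lambda_k+\tau_k.
\]
If $\tau_k\le k\lambda_k$ infinitely often, then $1/\mathcal N(\lambda_k)\ge1/(2k)$ infinitely often, which is impossible for a nonincreasing summable sequence. Otherwise, for all large $k$,
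\[
\sum_{j>k}\frac1{\mathcal N(\lambda_j)}\ge\sum_{j>k}\frac{\lambda_j}{\Phi(\Sigma,\lambda_k)}=\frac{\tau_k}{k\lambda_k+\tau_k}\ge\frac12.
\]
This proves the claim, and it follows that
\[
\sum_{n\ge1}\frac{k_n}{n^2}=\sum_{k\ge1}\ \sum_{n\ge\mathcal N(\lambda_k)/\delta}\frac1{n^2}\ge\sum_{k\ge1}\frac1{\lceil\mathcal N(\lambda_k)/\delta\rceil}=\infty.
\]
If there is a rational $\eta$ such that $d_n>k_n$ for all large $n$, then \eqref{EqSubGauss} gives the second alternative in (i). If there is none, then \eqref{EqSubGauss} gives the first alternative as $\eta\to0$.

(ii) We use \cite[Theorem 2]{HW} with $d=n$ and $f=0$. For Gaussian designs it provides absolute constants $B>1$ and $c',C'>0$ with the following property. If $j^*=\min\{j\ge0:\tau_j\ge Bn\lambda_{j+1}\}$ is at most $c'n$ and $1\le x\le n$, then
\begin{equation}\label{EqHW}
V_{n,n}\le C'\sigma^2x^2\Big(\frac{j^*}{n}+n\sum_{j>j^*}\frac{\lambda_j^2}{\tau_{j^*}^2}\Big)
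\end{equation}
with probability at least $1-C'e^{-c'x}$.

Take $(q_j)$ from Lemma \ref{LemSequence}. Its first inequality shows that $\sum_jq_j=\infty$. Let $X$ be centered Gaussian with eigenvalues
\[
\lambda_j=\frac{q_j}{B}\prod_{i<j}\Big(1-\frac{q_i}{B}\Big).
\]
These are nonincreasing. The products tend to zero, so telescoping gives $\tau_j=\prod_{i\le j}(1-q_i/B)$ and $\tau_j/\lambda_{j+1}=B/q_{j+1}$. Hence $j^*=\#\{j:nq_j>1\}$, and $\lambda_j/\tau_{j^*}\le q_j$ for $j>j^*$. For large $n$, the bracket in \eqref{EqHW} is therefore at most
\[
\frac1n\sum_{j\ge1}\min(1,nq_j)^2\le18v_n.
\]
In particular $j^*\le c'n$ for large $n$, because $v_n\to0$. We conclude that $\max_{d\le n}V_{n,d}=V_{n,n}=O_\P(\sigma^2v_n)$.\qed

\appendix

\section{Occupancy bounds}

The following elementary estimates belong to the classical occupancy scheme, for which we refer to \cite{GHP}.

\begin{lemma}\label{LemOccupancy}
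Let $(p_j)$ be a finite or infinite sequence of positive numbers with $\sum_jp_j\le1$. In $n$ independent trials, let outcome $j$ have probability $p_j$ and occur $\nu_j$ times. Put
\[
D=\#\{j:\nu_j\ge1\},\qquad W=\sum_{j:\nu_j\ge1}\frac{np_j}{\nu_j},\qquad A_l=\sum_j\min(1,np_j)^l.
\]
Then, for all $x>0$,
\[
\P(D<A_1/3)\le\frac{12}{A_1},\qquad\P(W>2A_2+x)\le\frac{16A_2}{x^2}.
\]
\end{lemma}

\begin{proof}
For $j\ne k$, the conditional law of $\nu_k$ given $\nu_j$ is binomial with $n-\nu_j$ trials, and so it is stochastically decreasing in $\nu_j$. Hence bounded functions of $\nu_j$ and $\nu_k$ that are monotone in the same direction have nonpositive covariance. In particular, $\Var D\le\E D\le A_1$. Since
\[
\E D\ge\sum_j(1-e^{-np_j})\ge(1-e^{-1})A_1,
\]
Chebyshev's inequality gives the first bound.

For the second bound, we use $W\le W'+W''$ with
\[
W'=\sum_{j:np_j\ge1}\frac{2np_j}{\nu_j+1},\qquad W''=\sum_{j:np_j<1}np_j\ind_{\{\nu_j\ge1\}}.
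\]
The binomial formula shows that $\E(\nu_j+1)^{-1}\le(np_j)^{-1}$ and
\[
\E(\nu_j+1)^{-2}\le2\,\E\big((\nu_j+1)(\nu_j+2)\big)^{-1}\le2(np_j)^{-2}.
\]
Each term of $W'$ thus has mean at most $2$ and second moment at most $8$. Each term of $W''$ has mean and second moment at most $(np_j)^2$. Within each sum the covariances are nonpositive. Therefore $\E(W'+W'')\le2A_2$ and
\[
\Var(W'+W'')\le2\Var W'+2\Var W''\le16A_2.
\]
The claim follows from Chebyshev's inequality.
\end{proof}

\end{document}
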